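# When Does Lazy Unfolding Work? Correctness and Reliability of Absorptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Description logic reasoners avoid much of the cost of general axioms by absorbing them into rules that are unfolded lazily. Horrocks and Tobies defined when such an absorption is *correct* and gave sufficient conditions. We ask whether one can decide if a given absorption works. For correctness the answer is negative: the problem is many-one equivalent to validity in full second-order logic, already for a single $\mathcal{ALC}$ definition with one concept name and one role. A reasoner needs less, namely that lazy unfolding give the right answer to every concept satisfiability test. We call this *reliability* and determine its complexity for all eight logics between $\mathcal{ALC}$ and $\mathcal{SHI}$. It is ExpTime-complete for $\mathcal{ALC}$ and $\mathcal{ALCH}$, coNExpTime-complete for $\mathcal S$, and 2ExpTime-complete for the other five. For $\mathcal{ALC}$ with nominals it is undecidable. Finally, we characterise the $\mathcal{ALC}$ TBoxes that have a reliable absorption with no general axioms left over, and show that recognising them is ExpTime-complete.

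## 1 MOTIVATION

A tableau algorithm for a Description Logic (DL) can take account of an axiom $C\sqsubseteq D$ by adding $\neg C\sqcup D$ to every node. For large terminologies (TBoxes) the resulting search is prohibitive. Implemented systems therefore use *lazy unfolding* [BFH+94], which applies an axiom $A\sqsubseteq D$ or $\neg A\sqsubseteq D$ only at nodes where its left-hand side has appeared. A preprocessing step, *absorption*, brings as much of the TBox as possible into this form.

Lazy unfolding can give wrong answers, because an axiom that is never triggered may still be violated. Horrocks and Tobies [HT00] call an absorption *correct* if every fully unfolded partial model can be completed to a model on the same graph. They prove correctness for acyclic definitions, for stratified definitions, and for the procedure of the FaCT system. Later work has added many absorption techniques and further kinds of rule [TH04, HW06, ZH06, MSH09, SGL14]. The guarantees in this literature are sufficient conditions. To our knowledge, it does not consider the problem of deciding whether an arbitrary absorption works.

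In this paper we settle two versions of that problem. The first asks whether an absorption is correct. We show that this is exactly as hard as validity in second-order logic, so that every effective sufficient condition misses some correct absorptions.

The second asks whether the absorption is *reliable*, meaning that lazy unfolding never reports an unsatisfiable concept to be satisfiable. This is the property that correctness was designed to guarantee. Although it concerns infinitely many concepts, it is often decidable:

| Logic | Deciding reliability |
|---|---|
| $\mathcal{ALC}$, $\mathcal{ALCH}$ | ExpTime-complete |
| $\mathcal S$ | coNExpTime-complete |
| $\mathcal{SH}$, $\mathcal{ALCI}$, $\mathcal{ALCHI}$, $\mathcal{SI}$, $\mathcal{SHI}$ | 2ExpTime-complete |
| $\mathcal{ALCO}$ | undecidable ($\Pi^0_1$-complete) |

The first row rests on a simple criterion. If lazy unfolding is ever wrong in these logics, then it is wrong on a conjunction of possibly negated subconcepts of the absorption itself. All the lower bounds hold even when no general axioms remain.

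The closest earlier results concern conservative extensions. Their model-theoretic version is undecidable [LWW07, KLWW13]. Their deductive version is 2ExpTime-complete for $\mathcal{ALC}$, where counterexamples can need triply exponential size [GLW06], and undecidable for $\mathcal{ALCQIO}$ [LWW07]. In those problems a fixed set of symbols may be freely reinterpreted. In ours, a partial model may fix any name at some nodes and leave it open at others. The known lower bounds therefore do not transfer directly, and for $\mathcal{ALC}$ the complexity drops by an exponential.

From that literature we borrow the use of bisimulations and automata [LW11] and the idea of using auxiliary names to locate a defect in a computation [GLW06]. Our second-order encoding follows the idea of Thomason's reduction of second-order logic to modal logic [Tho75], and uses spy points [BS95].

## 2 PRELIMINARIES

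We consider $\mathcal{ALC}$, with $\top$ and $\bot$ as constants, and its extensions by transitive roles ($\mathcal S$), role hierarchies ($\mathcal H$) and inverse roles ($\mathcal I$). We also consider $\mathcal{ALCO}$, which extends $\mathcal{ALC}$ by nominals.

Transitivity declarations and role inclusions form a finite *role box*, which is part of the input. We write $\sqsubseteq^*$ for the preorder it induces on roles. Inverses count as roles only if the logic has them. A *frame* is a non-empty set with an interpretation of the roles that obeys the role box, and of the nominals, if any, as singletons.

A *literal* is a concept name or its negation. A *restriction* is a concept $\exists\rho.C$ or $\forall\rho.C$. We write $\exists R^i$ and $\forall R^i$ for $i$-fold nesting, and read a finite set of concepts as its conjunction. The first two definitions are from [HT00].

**Definition 2.1 (Witness).** Consider a frame in which each node $x$ is labelled with a set $L(x)$ of concepts. An interpretation *stems* from it if it has this frame and satisfies, at each $x$, the literals in $L(x)$. The labelled frame is a *witness* if some interpretation stems from it and every such interpretation satisfies, at each $x$, all of $L(x)$.

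**Definition 2.2 (Absorption).** An *absorption* of a TBox $\mathcal T$ is a pair $(\mathcal T_u,\mathcal T_g)$ such that $\mathcal T\equiv\mathcal T_u\cup\mathcal T_g$ and each axiom of $\mathcal T_u$ has the form $\ell\sqsubseteq D$ with $\ell$ a literal. A labelling is *unfolded* if, for all $x$:

- $\ell\in L(x)$ and $\ell\sqsubseteq D\in\mathcal T_u$ imply $D\in L(x)$;
- $L(x)$ contains $C\to D$ for each $C\sqsubseteq D\in\mathcal T_g$, and $C\leftrightarrow D$ for each $C\doteq D\in\mathcal T_g$.

The absorption is *correct* if a model of $\mathcal T$ stems from every unfolded witness. It is *complete* if $\mathcal T_g=\emptyset$.

The *standard absorption* of $\{A\doteq D\}$ is $(\{A\sqsubseteq D,\neg A\sqsubseteq\neg D\},\emptyset)$. When discussing tableaux, we identify each concept with its negation normal form.

**Definition 2.3 (Tableau, Reliability).** A *tableau* for an absorption is a frame with an unfolded labelling such that, for all $x$:

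1. $L(x)$ contains neither $\bot$ nor a complementary pair of literals, and any nominals or negated nominals in $L(x)$ are true at $x$;
2. $L(x)$ contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions;
3. if $\exists\rho.C\in L(x)$, then $C\in L(y)$ for some $\rho$-successor $y$ of $x$, and if $\forall\rho.C\in L(x)$, then $C\in L(y)$ for all of them.

A concept is *accepted* if it belongs to a label of some tableau. The absorption is *reliable* if every accepted concept of the logic is satisfiable w.r.t. $\mathcal T$.

The accepted concepts are those for which a standard tableau algorithm with lazy unfolding answers "satisfiable". Note that every finite subset of a label is accepted, since its conjunction can be added to the label.

**Lemma 2.4.**

1. Every tableau is a witness.
2. A model of $\mathcal T$ becomes a tableau when it is *fully labelled*, that is, when each element is labelled with all concepts that it satisfies.
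3. Every accepted concept has a tableau with at most exponentially many nodes. Acceptance is decidable, and is in ExpTime for the logics up to $\mathcal{SHI}$.

*Proof.* Part 1 is an induction on concepts, and Part 2 is immediate. For Part 3, write the axioms of $\mathcal T_g$ in the form $\top\sqsubseteq C$. Replace each literal $\neg A$, in the absorption and in the concept, by a new name $\bar A$, and add the axioms $A\sqcap\bar A\sqsubseteq\bot$. A tableau gives a model of the translated axioms, by reading $A$ and $\bar A$ off the labels. Conversely, such a model gives a tableau, by labelling each element with the concepts whose translations it satisfies. Acceptance is thus reduced to satisfiability w.r.t. a TBox, for which the exponential model property (by filtration) and the ExpTime bound [Tob01] are known. ∎

Hence every concept that is satisfiable w.r.t. $\mathcal T$ is accepted, and every correct absorption is reliable.

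## 3 CORRECTNESS

We first show that a single definition can encode an arbitrary second-order sentence. Second-order logic has its full semantics throughout.

**Theorem 3.1.** From a second-order sentence $\psi$ one can compute an $\mathcal{ALC}$ TBox $\mathcal T=\{A\doteq D\}$, with $A$ as its only concept name and $R$ as its only role, such that:

1. If $\psi$ has no model, the standard absorption of $\mathcal T$ is correct. If $\psi$ has no finite model, a model of $\mathcal T$ stems from every finite unfolded witness for this absorption.
2. If $\psi$ has a (finite) model, there is a (finite) frame that carries no model of $\mathcal T$ and whose elements are all reachable from one of them.

We begin with a version of Hintikka's normal form [Hin55].

**Lemma 3.2.** From $\psi$ one can compute a relational sentence $\theta$ that has a (finite) model iff $\psi$ does, and that is a conjunction of:

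- a sentence $\forall x_1\dots x_k\,\theta_0$ with $\theta_0$ quantifier-free;
- sentences $\forall x_1\dots x_{n_r}\exists y\,r(y,x_1,\dots,x_{n_r})$, for $r$ in a set $\mathit{Sk}$ of relation symbols;
- the sentence $\forall X\exists y\forall x\,\big((\mathit{in}(y,x)\to X(x))\wedge(\mathit{out}(y,x)\to\neg X(x))\big)$.

All arities lie between $1$ and $k+1$.

*Proof.* We may assume that $\psi$ is relational. The intended universe consists of the individuals, codes for their tuples up to the largest arity in $\psi$, and all sets of codes. State in first-order logic that there are individuals, that their tuples are coded injectively, and that exactly one of $\mathit{in}(y,x)$ and $\mathit{out}(y,x)$ holds for every $y$ and every code $x$. The last conjunct of $\theta$ then ensures that every set of codes is represented by some $y$. So $\psi$ can be rewritten with first-order quantifiers only.

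Put the whole first-order part in prenex form $Q_1x_1\dots Q_kx_k\,\varphi$. For each existential $Q_j$, put a new symbol $r_j$ in $\mathit{Sk}$, and let $\theta_0$ be $\big(\bigwedge_j r_j(x_j,x_1,\dots,x_{j-1})\big)\to\varphi$. Dummy variables make $k$ large enough. ∎

To express $\theta$ with one role, we use *sorts* $V,V_1,\dots,V_k$, and a sort $K_r$ for each relation symbol $r$. Number the sorts $0,\dots,m-1$ and put
$$P_i=\exists R.(\exists R^i.\top\sqcap\forall R^{i+1}.\bot),\qquad S=P_m .$$
Sort number $i$ is the concept $\exists R.S\sqcap P_i\sqcap\bigsqcap_{j<i}\neg P_j$. Instances of $S$ are called *spies*. These concepts depend only on the frame. The sorts are pairwise disjoint, and every element that has a sort has a spy as a successor.

For a sort $K$, write $\langle K\rangle C$ for $\exists R.(K\sqcap C)$ and $[K]C$ for $\neg\langle K\rangle\neg C$. A *$K$-successor* is an $R$-successor of sort $K$. Define
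$$M_i=\langle V_i\rangle A\sqcap[V]\neg\langle V_i\rangle A,\qquad r[j_1,\dots,j_n]=\langle K_r\rangle\bigsqcap_{i=1}^n\langle V_i\rangle\langle V\rangle M_{j_i}.$$
The concept $M_i$ will mark the value of $x_i$. Obtain the concept $\theta_0^*$ from $\theta_0$ by replacing $x_i=x_j$ with $\langle V\rangle(M_i\sqcap M_j)$, and $r(x_{j_0},\dots,x_{j_n})$ with $\langle V\rangle(M_{j_0}\sqcap r[j_1,\dots,j_n])$. Let $\Phi$ be the conjunction of the following concepts, for all $r$ and $1\le i\le k$:

- (C1) $\langle V\rangle\top$
- (C2) $\big(\langle V\rangle\langle V\rangle A\sqcup\langle V\rangle\langle K_r\rangle\langle V_i\rangle\langle V\rangle A\big)\to\langle V\rangle A$
- (C3) $[V]\big(\langle V_i\rangle\top\sqcap(A\to[V_i](\langle V\rangle\top\sqcap[V]A))\big)$
- (C4) $\langle V\rangle A\to\langle V\rangle(A\sqcap[V]\neg A)$
- (C5) $\langle V\rangle\big([K_{in}][V_1][V]A\sqcap[K_{out}][V_1][V]\neg A\big)$
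- (C6) $\big(\bigsqcap_{j=1}^k\langle V\rangle M_j\big)\to\big(\theta_0^*\sqcap\bigsqcap_{r\in\mathit{Sk}}\langle V\rangle\, r[1,\dots,n_r]\big)$

We say that $\Phi$ is *valid at* an element of a frame if it holds there under every interpretation of $A$.

**Lemma 3.3.**

1. If $\Phi$ is valid at an element of a (finite) frame, then $\theta$ has a (finite) model.
2. If $\theta$ has a (finite) model, there is a (finite) frame with exactly one spy $s$, such that $\Phi$ is valid at $s$ and all elements are reachable from $s$.

*Proof.* 1. Let $\Phi$ be valid at $s$, and let $E$ be the set of $V$-successors of $s$. By (C1), $E\neq\emptyset$. Interpreting $A$ by singletons gives three facts.

- By (C2), a path from $E$ through the sort $V$, or through the sorts $K_r,V_i,V$, ends in $E$.
- By (C3), each $a\in E$ has a $V_i$-successor, and each such successor has $a$ as its only $V$-successor. So distinct elements of $E$ share no $V_i$-successor.
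- By (C4), no element of $E$ is its own successor.

Define a structure on $E$ as follows. Let $r(a_0,\dots,a_n)$ hold iff $a_0$ has a $K_r$-successor from which, for each $1\le i\le n$, a path through the sorts $V_i,V$ leads to $a_i$. Then (C5) gives the last conjunct of $\theta$.

Given $a_1,\dots,a_k\in E$, choose a $V_i$-successor $a_i'$ of each $a_i$, and interpret $A$ as $\{a_1',\dots,a_k'\}$. Within $E$, the concept $\langle V_i\rangle A$ holds exactly at $a_i$, and hence so does $M_i$. Now (C6) says that $\theta_0(a_1,\dots,a_k)$ holds and that the elements required for $r\in\mathit{Sk}$ exist.

2\. Well-order the universe $E$ of a model of $\theta$. The frame consists of an element $s$, a chain $c_m\to\dots\to c_0$, and the following elements:

- each $a\in E$, of intended sort $V$;
- each pair $(a,i)$ with $a\in E$ and $1\le i\le k$, of intended sort $V_i$;
- each true fact $e=r(a_0,\dots,a_n)$, of intended sort $K_r$.

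Add the edges $s\to a$, the edges $a\to b$ for $b<a$, and the edges $a\to(a,i)\to a$. For each fact $e$, add $a_0\to e$ and $e\to(a_i,i)$ for $1\le i\le n$. Finally, add $s\to c_m$, and give every element of intended sort number $j$ edges to $s$ and to $c_j$.

Every element outside the chain starts an infinite path, so $P_j$ holds exactly at the predecessors of $c_j$. Hence $s$ is the only spy and the sorts are as intended.

Fix any interpretation of $A$. Then (C1)–(C3) hold at $s$ by construction, (C4) by well-foundedness, and (C5) by the last conjunct of $\theta$. Within $E$, the concept $M_i$ holds only at the least $a$ with $(a,i)$ in $A$, if there is one. So (C6) follows from the other conjuncts of $\theta$. ∎

It remains to construct a definition that can be satisfied on *every* unfolded witness when $\theta$ has no model. The difficulty is that the witness may have fixed $A$ at some nodes, and that different spies may need conflicting choices at the others.

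*Proof of Theorem 3.1.* Let $d$ be the nesting depth of the operators $\langle K\rangle$ and $[K]$ in $\Phi$. Write $\Diamond C$ for $\bigsqcup_{i=0}^{2d+2}\exists R^i.C$, and define
$$G=S\to\big(\neg\Phi\sqcup(\Diamond(S\sqcap A)\sqcap\Diamond(S\sqcap\neg A))\big),\qquad D=A\leftrightarrow(G\sqcap\forall R.G).$$
Both $A\sqcap D$ and $\neg A\sqcap\neg D$ imply $G\sqcap\forall R.G$, and $\mathcal T\equiv\{\top\sqsubseteq G\}$. In the frame of Lemma 3.3(2), $G$ fails at the only spy under every interpretation of $A$. This proves Part 2.

For Part 1, take an unfolded witness, finite if we only assume that $\psi$ has no finite model. By Lemma 3.3(1), $\Phi$ is valid at none of its nodes. Call a node *fixed* if its label contains $A$ or $\neg A$, and *free* otherwise. At fixed nodes, $G\sqcap\forall R.G$ holds in every stemming interpretation. We start with any stemming interpretation and change $A$ at free nodes so that $G$ holds at all spies.

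Let $N(s)$ be the set of elements that have a sort and are reachable from $s$ in at most $d$ steps. The truth of $\Phi$ at $s$ depends only on the values of $A$ on $N(s)$. Call a spy $s$ *isolated* if no other spy is reachable from it in at most $d+1$ steps. In that case every element of $N(s)$ has $s$ as its unique spy successor. Hence the sets $N(s)$ of isolated spies are pairwise disjoint, and none contains a spy other than its own.

Let $s$ be isolated. If some node of $N(s)$ is fixed, then $G$ holds at its successor $s$ whatever we do. Otherwise we choose $A$ on $N(s)$ so that $\Phi$ fails at $s$.

The remaining spies that need attention are free and not isolated. Let $F$ be the set of these. For $s\in F$, choose a spy $f(s)\ne s$ reachable from $s$ in at most $d+1$ steps. Each connected component of the graph with edges $s\to f(s)$ has at most one cycle and at most one vertex outside $F$. Delete one edge from each cycle. The result is a forest, so we can choose $A$ on $F$ in such a way that the two ends of every remaining edge differ on $A$.

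For each $s\in F$, the edge leaving $s$ or the edge leaving $f(s)$ remains. So two of the spies $s,f(s),f(f(s))$ differ on $A$, and $G$ holds at $s$. These last choices do not affect $N(s)$ for any isolated $s$. ∎

**Corollary 3.4.** Correctness of $\mathcal{ALC}$ absorptions is many-one equivalent to second-order validity. Deciding whether an $\mathcal{ALC}$ TBox has a complete correct absorption is at least as hard. Both lower bounds hold for single definitions with one concept name and one role.

*Proof.* The frame of Theorem 3.1(2), with all labels $\{\top\}$, is an unfolded witness for every complete absorption of $\mathcal T$, and no model stems from it. So both lower bounds follow by applying the theorem to $\neg\psi$.

For the upper bound, only the finitely many names in the absorption matter. A witness constrains a name $A$ through the disjoint sets $A^+=\{x\mid A\in L(x)\}$ and $A^-=\{x\mid\neg A\in L(x)\}$. A family of such sets comes from an unfolded witness iff every interpretation compatible with it satisfies $\mathcal T_g$, satisfies $D$ on $A^+$ for each $A\sqsubseteq D\in\mathcal T_u$, and satisfies $D$ on $A^-$ for each $\neg A\sqsubseteq D\in\mathcal T_u$. (For the *if*-direction, label $x$ with all concepts true at $x$ in all compatible interpretations.) Correctness says that every such family, on every frame, has a compatible model of $\mathcal T_u\cup\mathcal T_g$. This is the validity of a second-order sentence. ∎

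For example, there is a second-order sentence that is valid iff the continuum hypothesis holds. So there is a definition $A\doteq D$ whose standard absorption is correct iff the continuum hypothesis holds.

## 4 DECIDING RELIABILITY

Correctness demands a model on the frame of the witness. Reliability allows us to duplicate nodes, and this makes it decidable. Throughout this section the logic lies between $\mathcal{ALC}$ and $\mathcal{SHI}$.

Fix an absorption of $\mathcal T$. Let $\mathit{cl}$ be the least set that contains both sides of the axioms of $\mathcal T_u$ and the concepts contributed by $\mathcal T_g$ in Definition 2.2, is closed under subconcepts and negation, and contains $\forall\rho.C$ whenever it contains $\forall\sigma.C$ with $\rho\sqsubseteq^*\sigma$. Its size is polynomial. A *type* is the set of members of $\mathit{cl}$ that hold at some element of a model of $\mathcal T$. The types can be computed in exponential time.

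For types $t,t'$, write $t\to_\rho t'$ if

- $\forall\rho.C\in t$ implies $C\in t'$, and
- $\forall\sigma.C\in t$ implies $\forall\sigma.C\in t'$ whenever $\sigma$ is transitive and $\rho\sqsubseteq^*\sigma$,

and, in logics with inverses, the same conditions hold for $t',\rho^-,t$. These are the usual filtration relations. They obey the role box, and the types at the ends of a $\rho$-edge in a model of $\mathcal T$ are related by $\to_\rho$. Call a role *relevant* if its name occurs in the absorption or the role box. For other roles, $\to_\rho$ relates all types.

**Definition 4.1 (Cover).** A *cover* of a tableau is a set $Z$ of pairs $(x,t)$, where $x$ is a node and $t\supseteq L(x)\cap\mathit{cl}$ is a type, such that every node occurs in $Z$ and, for all $(x,t)\in Z$ and all roles $\rho$:

- (Z1) for each $\rho$-successor $y$ of $x$ there is $(y,t')\in Z$ with $t\to_\rho t'$;
- (Z2) for each $\exists\rho.C\in t$ there are a $\rho$-successor $y$ of $x$ and a pair $(y,t')\in Z$ with $t\to_\rho t'$ and $C\in t'$.

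Only the relevant roles and the sets $L(x)\cap\mathit{cl}$ matter here. A cover yields an interpretation $\mathcal J_Z$ with domain $Z$. It has a $\rho$-edge from $(x,t)$ to $(y,t')$ iff $y$ is a $\rho$-successor of $x$ and $t\to_\rho t'$. A name holds at $(x,t)$ iff it belongs to $t\cup L(x)$.

**Lemma 4.2.**

1. $\mathcal J_Z$ is a model of $\mathcal T$, and each $(x,t)\in Z$ satisfies $L(x)$ in it.
2. An absorption is reliable iff every finite tableau has a cover.

*Proof.* 1. The role box is obeyed because it is obeyed in both coordinates. By induction on concepts, using (Z2), the pair $(x,t)$ satisfies $t$. As $t$ is a type, the axioms hold there. A second induction, using (Z1), shows that $(x,t)$ satisfies $L(x)$.

2\. The *if*-direction follows from Part 1 and Lemma 2.4(3). For the *only if*-direction, take a finite tableau and define
$$\chi_0(x)=\bigsqcap(L(x)\cap\mathit{cl}),\qquad\chi_{n+1}(x)=\chi_0(x)\sqcap\bigsqcap_\rho\Big(\bigsqcap_y\exists\rho.\chi_n(y)\sqcap\forall\rho.\bigsqcup_y\chi_n(y)\Big),$$
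where $\rho$ ranges over the relevant roles and $y$ over the $\rho$-successors of $x$. Add to $L(x)$ each $\chi_n(x)$, its conjuncts, and the disjunctions in which it is a disjunct. No new literal appears, so the result is a tableau. By reliability, every $\chi_n(x)$ is satisfiable w.r.t. $\mathcal T$.

Let $Z$ consist of the pairs $(x,t)$ such that $t\cup\{\chi_n(x)\}$ is satisfiable w.r.t. $\mathcal T$ for all $n$. Since $\chi_{n+1}(x)$ implies $\chi_n(x)$ and there are finitely many types, every node occurs in $Z$.

Let $(x,t)\in Z$ and $\exists\rho.C\in t$. For each $n$, an element of type $t$ satisfying $\chi_{n+1}(x)$ has a $\rho$-successor, of some type $t'\ni C$, that satisfies $\chi_n(y)$ for some $\rho$-successor $y$ of $x$. One pair $(y,t')$ arises for infinitely many $n$, and so lies in $Z$. This proves (Z2). The same argument with $y$ prescribed proves (Z1). ∎

We use the following theorem of Bojańczyk [Boj02] (see also [BB12, Theorem 2]): it is decidable in exponential time whether a two-way alternating parity automaton accepts some finite vertex-labelled graph.

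**Theorem 4.3.** For each logic between $\mathcal{ALC}$ and $\mathcal{SHI}$, reliability is in 2ExpTime.

*Proof.* Let the *refuted* pairs of a tableau form the least set that contains $(x,t)$ whenever one of the following holds:

- $L(x)\cap\mathit{cl}\not\subseteq t$;
- for some relevant $\rho$ and some $\rho$-successor $y$ of $x$, all $(y,t')$ with $t\to_\rho t'$ are refuted;
- for some $\exists\rho.C\in t$ and all $\rho$-successors $y$ of $x$, all $(y,t')$ with $t\to_\rho t'$ and $C\in t'$ are refuted.

A tableau has no cover iff all pairs at some node are refuted.

We represent finite tableaux by finite graphs whose nodes carry subsets of $\mathit{cl}$ and whose edges carry relevant role names. Edge labels are stored in extra vertices that subdivide the edges. The frame represented is the closure of the graph under the role box. Thus $y$ is a $\rho$-successor of $x$ iff it is reached by one step along a role $\sqsubseteq^*\rho$, or by a non-empty path along roles $\sqsubseteq^*\sigma$ for some transitive $\sigma\sqsubseteq^*\rho$. A two-way automaton can therefore quantify over $\rho$-successors by an existential or a universal search.

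Our automaton universally traverses the connected component of the initial node and checks the tableau conditions. It also checks that all pairs at the initial node are refuted, keeping $t$ in its state and following the three clauses above. An infinite play is accepting iff it eventually stays within the traversal or within one universal search. This is a parity condition, and it gives refutation its least fixed point meaning.

The automaton can be built in exponential time. By Lemma 4.2, it accepts a finite graph iff the absorption is unreliable. ∎

Without inverse roles we can often do better, by building models from the bottom up.

**Definition 4.4 (Local Reliability).** An absorption is *locally reliable* if every accepted subset of $\mathit{cl}$ is satisfiable w.r.t. $\mathcal T$.

For the next three results, fix a finite tableau and a concept $C$ in one of its labels. Let $\Lambda_n(x)$ consist of those members of $L(x)$ that are in $\mathit{cl}$ or are subconcepts of $C$ of role depth less than $n$. To show that $C$ is satisfiable w.r.t. $\mathcal T$, it suffices to show by induction on $n$ that all sets $\Lambda_n(x)$ are. Local reliability gives the case $n=0$.

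**Lemma 4.5.** Suppose that the logic has no inverses and that the absorption is locally reliable. Add a new element $d$, with outgoing edges only, to a model of $\mathcal T$, obeying the role box. If the restrictions in $\Lambda_{n+1}(x)$ hold at $d$, then the names at $d$ can be chosen so that the result is a model of $\mathcal T$ in which $d$ satisfies $\Lambda_{n+1}(x)$.

*Proof.* The names at $d$ affect neither the old elements nor the truth of restrictions at $d$. Let $\Pi$ be the set of restrictions in $\mathit{cl}$ that hold at $d$, and let $\Gamma=(L(x)\cap\mathit{cl})\cup\Pi$. Label $d$ with $\Gamma$ and label the old elements fully. This gives a tableau, so $\Gamma$ is contained in a type $t$.

Make a name true at $d$ iff it belongs to $t\cup L(x)$. Then $d$ agrees with $t$ on the names and the restrictions in $\mathit{cl}$, and hence on all of $\mathit{cl}$. So the axioms hold at $d$. Moreover, $d$ satisfies the literals and restrictions in $\Lambda_{n+1}(x)$, and hence all of that set. ∎

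**Theorem 4.6.** In $\mathcal{ALC}$ and $\mathcal{ALCH}$, an absorption is reliable iff it is locally reliable. Reliability is therefore in ExpTime.

*Proof.* Only the induction step remains. For each node $y$, take a model $\mathcal I_y$ of $\mathcal T$ with an element $d_y$ satisfying $\Lambda_n(y)$. To the disjoint union of these models add an element $d$, with an $R$-edge to $d_y$ whenever $x$ has an $R$-edge to $y$. The restrictions in $\Lambda_{n+1}(x)$ hold at $d$, so Lemma 4.5 applies.

Local reliability can be decided by exponentially many acceptance and satisfiability tests of polynomial size. ∎

For example, consider the standard absorption of $A\doteq\forall R.\neg A$. It is not correct, since a single node with a loop carries no model. Its maximal accepted subsets of $\mathit{cl}$ are $\{A,\forall R.\neg A\}$ and $\{\neg A,\exists R.A\}$. Both are satisfiable, so it is reliable in $\mathcal{ALC}$.

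If $R$ is transitive, this absorption is still locally reliable. However, it accepts $\exists R.\top\sqcap\forall R.\exists R.\top$, which is now unsatisfiable by the argument of Yablo's paradox [Yab93]. With transitive roles we must test whole clusters of nodes.

**Theorem 4.7.** In $\mathcal S$, an unreliable absorption has a tableau of exponential size without a cover. Reliability is therefore in coNExpTime.

*Proof.* The second claim follows by guessing the tableau and computing its refuted pairs. For the first, assume that every tableau up to a suitable exponential size has a cover. By Lemmas 2.4(3) and 4.2(1), the absorption is locally reliable. We carry out the induction step, with $\mathcal I_y$ and $d_y$ as above.

Let $R$ be transitive, and let $Y$ be a set of nodes that is *closed*, that is, contains the $R$-successors of its members. A *realisation* of $Y$ is a closed set $Y'$ in a model of $\mathcal T$ such that every element of $Y'$ satisfies some $\Lambda_n(y)$ with $y\in Y$, and every such $\Lambda_n(y)$ is satisfied in $Y'$.

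It suffices to show that every closed set has a realisation. We can then proceed as in Theorem 4.6, except that, for each transitive $R$, we link $d$ to all elements of a realisation of the set of $R$-successors of $x$.

We use induction on $|Y|$. The empty set is trivial, and a union of smaller closed sets is realised by a disjoint union. In the remaining case, the set $K$ of those $y\in Y$ that have all other members of $Y$ as $R$-successors is non-empty. The set $Y\setminus K$ is closed, and so has a realisation $Y'$ in a model $\mathcal I'$. Either $R$ relates all pairs in $K$, or $K$ is a single node without an $R$-loop.

Form the fully labelled disjoint union of $\mathcal I'$ and the $\mathcal I_y$ for $y\in K$. Add the nodes $y\in K$, with labels $\Lambda_n(y)$ and their mutual $R$-edges. Give each such $y$ an $R$-edge to every element of $Y'$ and, for $\rho\ne R$, a $\rho$-edge to every $\rho$-successor of $d_y$. The result is a tableau $\mathcal W$. If it has a cover $Z$, then the pairs over $K\cup Y'$ form a realisation of $Y$ in $\mathcal J_Z$.

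To find a cover, we compress $\mathcal W$. The *profile* of $y\in K$ is the pair $(L(y)\cap\mathit{cl},\Omega)$, where $\Omega$ consists of those $\forall\rho.E\in\mathit{cl}$ for which $E$ holds at all $\rho$-successors of $y$ in $\mathcal W$ outside $K$. Define $\mathcal W_0$ as follows.

- Its nodes are the types, labelled by themselves, and the profiles, labelled by their first components.
- The types are connected by the relations $\to_\rho$.
- On the profiles, $R$ relates all pairs or none, as it does on $K$.
- A profile $(\Gamma,\Omega)$ has a $\rho$-edge to a type $t$ iff, for each $\forall\rho.E\in\Omega$, the type $t$ contains $E$ and, if $\rho$ is transitive, also $\forall\rho.E$.

All the sets $\Omega$ contain the same restrictions on $R$, so transitivity is respected. The map $h$ that sends nodes of $K$ to their profiles and other nodes to their types preserves edges. It follows that $\mathcal W_0$ is a tableau. It has at most $2^{|\mathit{cl}|}+4^{|\mathit{cl}|}$ nodes, and so has a cover $Z_0$.

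Put $Z=\{(z,t)\mid(h(z),t)\in Z_0\}$. Condition (Z1) holds because $h$ preserves edges. A node outside $K$ is paired exactly with its own type, so (Z2) holds there.

Now let $(y,t)\in Z$ with $y\in K$, and let $\exists\rho.E\in t$. If $Z_0$ fulfils this restriction at a profile, then any node of $K$ with that profile fulfils it in $Z$. If $Z_0$ fulfils it at a type, then $\forall\rho.\neg E\notin\Omega$. So $E$ holds at some $\rho$-successor of $y$ outside $K$, and by (Z1) the type $t'$ of this successor satisfies $t\to_\rho t'$. Hence $Z$ is a cover. ∎

## 5 LOWER BOUNDS

We now show that these upper bounds are tight. Every absorption in this section is complete, and $\mathcal T$ is $\mathcal T_u$ unless stated otherwise.

**Theorem 5.1.** Reliability is ExpTime-hard for $\mathcal{ALC}$, and hence for $\mathcal{ALCH}$.

*Proof.* It is ExpTime-hard to decide whether an axiom $\top\sqsubseteq C$ has a model [Sch91]. With new names $A,B$, and $R$ ranging over the roles of $C$, take
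$$\mathcal T_u=\{B\sqsubseteq C\sqcap\textstyle\bigsqcap_R\forall R.B,\quad A\sqsubseteq\bot,\quad\neg A\sqsubseteq\neg B\}.$$
The name $B$ is unsatisfiable w.r.t. $\mathcal T$. If $\top\sqsubseteq C$ has a model, then $B$ is accepted. Otherwise no label of any tableau contains $A$ or $B$, and making both empty gives a stemming model of $\mathcal T$. ∎

The next two reductions use a common device. Take a concept $C_0$, a set of *hidden* names, a set $P$ of roles, and a new name $O$. All other names are *visible*. The *guarded absorption* of $C_0$ along $P$ consists of
$$\ell\sqsubseteq O\ \text{ for each hidden literal }\ell,\qquad\neg O\sqsubseteq\bot,\qquad O\sqsubseteq C_0\sqcap\bigsqcap_{\rho\in P}\forall\rho.O .$$
It is equivalent to $\top\sqsubseteq O\sqcap C_0$. Nevertheless, it accepts every concept over visible names that is satisfiable w.r.t. the role box alone.

Call a tableau node *active* if its label contains $O$, and *passive* otherwise. The $P$-successors of active nodes are active, and $C_0$ holds at active nodes in every stemming interpretation. No label contains $\neg O$, and passive nodes carry no hidden literals. So a model stems from the tableau provided that the hidden names at passive nodes can be chosen to make $C_0$ true there. In making this choice, we take a visible name to be true exactly where it is in the label.

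For a transitive role $U$, a *final set* of a finite tableau is a minimal non-empty set closed under $U$-successors. Either it is a single node without $U$-successors, or $U$ relates all its pairs. Every node that has a $U$-successor has $U$-edges to all members of some final set. If $U\in P$, each final set is wholly active or wholly passive.

The following proof uses exponentially large final sets, as do Jeřábek's lower bounds for rules with parameters in transitive modal logics [Jer20].

**Theorem 5.2.** Reliability is coNExpTime-hard for $\mathcal S$.

*Proof.* Given tiles, horizontal and vertical matching relations, and the tiles of the first $n$ positions, it is NExpTime-hard to decide whether the $2^n\times2^n$ torus can be tiled [BGG97]. Let visible names assign to each element one tile and, in binary, a position $\mathit{pos}$. Let $2n$ hidden names encode another position $h$.

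Let $U$ be transitive. Define $\mathit{Fault}$ as the conjunction of $\forall U.B\sqcup\forall U.\neg B$, for all hidden $B$, with the disjunction of the following concepts:

- $\forall U.(\mathit{pos}\ne h)$;
- $\exists U.(\mathit{pos}=p\sqcap\neg\tau)$, for each position $p$ with a prescribed tile $\tau$;
- $\exists U.(\mathit{pos}=h\sqcap\tau)\sqcap\exists U.(\mathit{pos}=h+e\sqcap\tau')$, for $e\in\{(1,0),(0,1)\}$ and tiles $\tau,\tau'$ that do not match in direction $e$.

The comparisons are Boolean concepts of polynomial size. Take the guarded absorption of $C_0=\mathit{Fault}\sqcup\exists U.\mathit{Fault}$ along $\{U\}$.

Suppose that there is a tiling. Let $\chi_p$ describe position $p$ with its tile, and put $X=\bigsqcap_p\exists U.\chi_p\sqcap\forall U.\bigsqcup_p\chi_p$. Then $X\sqcap\forall U.X$ holds on the torus when $U$ relates all pairs, so it is accepted. Since $X$ implies $\neg\mathit{Fault}$, it is unsatisfiable w.r.t. $\mathcal T$.

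Suppose that there is no tiling, and take a finite tableau. On each passive final set, some constant value of $h$ makes $\mathit{Fault}$ true. Otherwise every position would occur in that set, and choosing one node per position would give a tiling. Each active final set also contains an instance of $\mathit{Fault}$, since $C_0$ holds there. Nodes without $U$-successors satisfy $\mathit{Fault}$. Hence $C_0$ holds everywhere, and the absorption is reliable. ∎

**Theorem 5.3.** Reliability is 2ExpTime-hard for $\mathcal{ALCI}$ and for $\mathcal{SH}$, and hence for $\mathcal{ALCHI}$, $\mathcal{SI}$ and $\mathcal{SHI}$.

*Proof.* Fix an exponentially space-bounded alternating Turing machine with a 2ExpTime-hard word problem [CKS81]. We may assume that all computations halt, that each non-halting configuration has two transitions, numbered 0 and 1, and that the initial state is existential with two identical transitions.

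On input $w$, write each configuration as a word of exponential length $N$ beginning with a separator. The head symbol records the state, the scanned letter, and the number of the transition to be taken. A computation is then a word $a_0a_1\cdots$, which we end at its halting head symbol. The prefix $a_0\cdots a_N$ is fixed. For $i\ge1$, the symbols $a_{i-1},a_i,a_{i+1}$ determine $a_{i+N}$ up to its transition number. Write $\mathit{Next}(a_{i-1},a_i,a_{i+1})$ for the set of possibilities.

Let visible names assign one symbol to each element, and let $\mathit{Start}$ be a further visible name. An element $x$ has an *error* if one of the following holds:

1. $x$ satisfies $\mathit{Start}$, and an $R$-path of some length $i\le N$ from $x$ ends in a symbol other than $a_i$;
2. an $R$-path from $x$ carries symbols $b_0,\dots,b_{N+1}$ with $b_{N+1}\notin\mathit{Next}(b_0,b_1,b_2)$;
3. $x$ carries a rejecting symbol, or has no $R$-successor and does not carry an accepting symbol;
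4. $x$ has an $R$-successor with a universal head symbol, but none with the same symbol and the other transition number.

If $w$ is accepted by the machine, the prefixes of the branches of an accepting computation tree form a finite error-free tree, with $\mathit{Start}$ at the root only. For its nodes $x$, let $\chi_x$ be the conjunction of the visible literals at $x$ with $\bigsqcap_y\exists R.\chi_y\sqcap\forall R.\bigsqcup_y\chi_y$, where $y$ ranges over the children of $x$. From an instance of $\chi_x$ there is no infinite $R$-path and no $R$-path to an error.

Conversely, suppose that in some interpretation no error is $R$-reachable from some instance of $\mathit{Start}$. By 1 and 2, the paths from it spell computations up to their first halting symbol. By 3 they continue until they accept, and by 4 they include both universal choices. So the machine accepts $w$.

*Detecting errors.* We use hidden names $B_\sigma$, one for each symbol $\sigma$, and a hidden binary counter $c$. Put
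$$\mathit{Probe}=\bigsqcap_\sigma\Big(B_\sigma\to\big((c=0\sqcap\sigma)\sqcup(c>0\sqcap\exists R.B_\sigma\sqcap\mathit{Dec}_\sigma)\big)\Big),$$
where $\mathit{Dec}_\sigma$ is the usual polynomial-size concept saying that all $R$-successors in $B_\sigma$ have a counter value one lower. For $2\le l\le u\le N$, put
$$\mathit{Far}_{l,u}(\sigma)=\exists R.\exists R.(B_\sigma\sqcap l-2\le c\le u-2).$$
Write conditions 1–4 as a concept $\mathit{Err}$, using $\mathit{Far}_{l,u}(\sigma)$ for "some path of length between $l$ and $u$ ends in $\sigma$". This is needed only for the blank interval and the position $N$ in condition 1, and for the last $N-1$ steps in condition 2. So $\mathit{Err}$ has polynomial size, and $\mathit{Far}$ occurs in it only positively. If $\mathit{Probe}$ holds everywhere, then $\mathit{Err}$ holds only at elements that have an error.

For a converse, let $\Delta_0$ be a set of passive nodes of a tableau, closed under $R$-successors. We *add probes over* $\Delta_0$ as follows. Whenever $x\in\Delta_0$ has an $R$-path of length $i\le N$ to a symbol $\sigma$, add a copy $(x,\sigma,i)$ of $x$ with the same label. Every original node also counts as a copy of itself. Connect copies as their originals are connected, except that an $R$-edge between two new copies is kept only if it has the form $(x,\sigma,i)\to(y,\sigma,i-1)$. Every copy keeps its edges to and from original nodes, so the result is a tableau, for either of the role boxes used below.

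At $(x,\sigma,i)$, set $c=i$ and make $B_\sigma$ true. Make the names $B_\sigma$ false at passive nodes in all other cases. Then $\mathit{Probe}$ holds at all passive nodes. Moreover, $\mathit{Err}$ holds at every copy of a node of $\Delta_0$ that has an error: to satisfy $\mathit{Far}$, take the first step of the path to an original node and the second step to the appropriate new copy.

*The case of $\mathcal{ALCI}$.* With a further hidden name $F$, take the guarded absorption along $\{R,R^-\}$ of
$$C_0=\mathit{Probe}\sqcap(\mathit{Start}\to F)\sqcap\big(F\to(\mathit{Err}\sqcup\exists R.F)\big).$$
If the machine accepts $w$, then $\chi_{\mathrm{root}}$ is accepted. It is unsatisfiable w.r.t. $\mathcal T$, since $F$ requires an infinite path or a path to an error.

Otherwise, take any tableau. Its passive nodes are closed under $R$-successors, so we can add probes over all of them. Among passive nodes, make $F$ true exactly at the copies of nodes from which an error is reachable. These include all passive instances of $\mathit{Start}$, so $C_0$ holds everywhere. Hence the absorption is reliable.

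*The case of $\mathcal{SH}$.* Let $R\sqsubseteq U$ with $U$ transitive, and now put $\mathit{Fault}=\mathit{Err}\sqcup\forall U.\neg\mathit{Start}$. Take the guarded absorption along $\{U\}$ of
$$C_0=\mathit{Probe}\sqcap(\mathit{Fault}\sqcup\exists U.\mathit{Fault}).$$
If the machine accepts $w$, put $X=\exists U.\mathit{Start}\sqcap\bigsqcup_x\chi_x$. Then $X\sqcap\forall U.X$ holds on the tree when $U$ relates all pairs, so it is accepted. It is unsatisfiable w.r.t. $\mathcal T$, since $X$ excludes $\mathit{Fault}$ in models of $\mathcal T$.

Otherwise, take a finite tableau and add probes over the union of its passive final sets. Such a set either contains no instance of $\mathit{Start}$ or contains an error. In both cases $\mathit{Fault}$ holds at a copy of one of its nodes. Active final sets contain an instance of $\mathit{Fault}$ because $C_0$ holds there. As in Theorem 5.2, $C_0$ holds everywhere, and the absorption is reliable. ∎

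Nominals prevent the duplication of nodes, and so bring back the difficulty of Section 3.

**Theorem 5.4.** Reliability is $\Pi^0_1$-complete for $\mathcal{ALCO}$, even for the standard absorption of a single definition without nominals.

*Proof.* Acceptance and satisfiability are decidable, so unreliability is recursively enumerable. For hardness, take $\mathcal T$ from Theorem 3.1. We show that its standard absorption is reliable iff $\psi$ has no finite model, which suffices by Trakhtenbrot's theorem.

If $\psi$ has no finite model, then a model of $\mathcal T$ stems from every finite tableau, by Theorem 3.1(1) applied to the nominal-free part of its labels. So the absorption is reliable by Lemma 2.4.

Otherwise, take the finite frame of Theorem 3.1(2), with $n$ elements all reachable from $s$. Using a nominal $o_x$ for each element $x$, form
$$o_s\sqcap\bigsqcap_{i=0}^n\forall R^i.\bigsqcap_x\Big(o_x\to\Big(\bigsqcap_{y\ne x}\neg o_y\sqcap\bigsqcap_{x\to y}\exists R.o_y\sqcap\forall R.\bigsqcup_{x\to y}o_y\Big)\Big).$$
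This concept holds at $s$ and contains no concept name, so it is accepted. The elements reachable from any instance form a copy of the frame. A model of $\mathcal T$ would restrict to a model on that copy, so the concept is unsatisfiable w.r.t. $\mathcal T$. ∎

## 6 COMPLETE ABSORPTIONS

Horrocks and Tobies conclude by asking for an algorithm that finds a best absorption. Corollary 3.4 limits what is possible: no algorithm can always return a correct absorption and also return a complete one whenever a complete correct absorption exists. For reliable absorptions in $\mathcal{ALC}$ such an algorithm does exist. The relevant condition is an analogue of Ghilardi's extension property from the theory of modal unification [Ghi00].

**Definition 6.1 (Extensible TBox).** An $\mathcal{ALC}$ TBox $\mathcal T$ is *extensible* if, whenever a new element with outgoing edges only is added to a model of $\mathcal T$ or to the empty structure, the names at the new element can be chosen so as to give a model of $\mathcal T$.

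Write $\mathcal T$ as a single axiom $\top\sqsubseteq C_{\mathcal T}$, and assume without loss of generality that some name $A_0$ occurs in it. Let $\mathcal T^\circ$ consist of the axioms
$$\ell\sqsubseteq C_{\mathcal T}\sqcap\bigsqcap_R\forall R.(A_0\sqcup\neg A_0),$$
where $\ell$ ranges over the literals built from the names of $\mathcal T$, and $R$ over its roles. Clearly $\mathcal T^\circ\equiv\mathcal T$. The tautology forces a tableau to choose a literal at each successor, and must not be simplified away.

**Theorem 6.2.** For an $\mathcal{ALC}$ TBox $\mathcal T$, the following are equivalent, and deciding them is ExpTime-complete.

1. $\mathcal T$ has a complete reliable absorption.
2. $\mathcal T$ is extensible.
3. $(\mathcal T^\circ,\emptyset)$ is reliable.

*Proof.* $1\Rightarrow2$. Let $d$ be the new element. Let $\Pi$ be the set of restrictions true at $d$ among the subconcepts of $C_{\mathcal T}$ and their negations. Label $d$ with $\Pi$ and label the old elements fully. This is a tableau for every complete absorption of $\mathcal T$, because $\Pi$ contains no literal. So $\Pi$ holds at an element of some model of $\mathcal T$. Giving $d$ the names of that element makes $C_{\mathcal T}$ true at $d$.

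$2\Rightarrow3$. By Theorem 4.6, we need only consider a tableau with labels in $\mathit{cl}$ and edges for the roles of $\mathcal T$. We show, by induction on role depth, that every $\Gamma\subseteq L(x)$ is satisfiable w.r.t. $\mathcal T$.

If $L(x)$ contains a literal, then so does the label of every node reachable from $x$. All these labels contain $C_{\mathcal T}$, so these nodes carry the required model.

Otherwise, for each successor $y$ of $x$, take a model satisfying the members of $L(y)$ of smaller depth than $\Gamma$. If $\Gamma$ has depth 0, take no models. Add an element $d$ as in Theorem 4.6, and choose its names by extensibility. Since $L(x)$ contains no literal, $\Gamma$ holds at $d$ whichever names are chosen.

The implication $3\Rightarrow1$ is trivial, and Theorem 4.6 decides 3 in exponential time. For hardness, take $C$ and $B$ as in Theorem 5.1, and a new role $R'$. The TBox $\{B\sqsubseteq C\sqcap\bigsqcap_R\forall R.B,\ \top\sqsubseteq\forall R'.\neg B\}$ is extensible iff $B$ is empty in all its models, that is, iff $\top\sqsubseteq C$ has no model. ∎

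For example, the domain axiom $\exists R.\top\sqsubseteq A$ is extensible, while the range axiom $\top\sqsubseteq\forall R.A$ is not. No equivalent rewriting lets lazy unfolding of literals handle the latter on its own. The absorption $\mathcal T^\circ$ only settles existence and is not intended to be efficient, since a single literal activates the whole TBox below it.

Two extensions remain for future work. The first is to number restrictions, and in particular to $\mathcal{SHIQ}$, where nodes cannot be freely duplicated and finite tableaux no longer suffice. The second is to the richer rules of role absorption and binary absorption, for which reliability can be defined in the same way.
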